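# Distortion of Listwise Alignment: RLHF Should Fit Half of the Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are often trained on lists. An annotator sees $K$ responses and reports the best $\ell$ in order, and a single Plackett–Luce model is fitted by maximum likelihood. When annotators have different utilities, this model is misspecified. The resulting loss is measured by *distortion*, the ratio of the best feasible average utility to that of the learned policy, but existing distortion guarantees for RLHF cover only the pairwise loss. We determine the worst-case distortion of on-policy listwise RLHF up to absolute constants. For every list length $K$, depth $\ell<K$, preference sharpness $\beta\ge1$ and KL budget $\tau\ge1$, it is

$$\Theta\Big(\min\Big\{e^\beta,\ \frac{\beta M}{\log M}\Big\}\Big),\qquad M=1+\frac K\ell+\min\Big\{\tau,\ \log\frac K{K-\ell}\Big\}.$$

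Both extremes of depth are costly. Relative to the pairwise rate $\beta$, best-of-$K$ feedback can lose a factor $K/\log K$, and full rankings can lose a factor $\log K/\log\log K$. Fitting only the top half of each ranking gives $\Theta(\beta)$ for every $K$. The upper bound needs no reward clipping and holds for all $\tau>0$.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward to preference data and then maximizes it near a reference policy. The data frequently involve more than two responses at a time. Ziegler et al. (2019) ask annotators for the best of four, and Ouyang et al. (2022) collect rankings of four to nine. Such rankings can be broken into pairs or fitted directly with the Plackett–Luce (PL) likelihood (Luce, 1959; Plackett, 1975). The direct fit is known as ListMLE (Xia et al., 2008), and it underlies the listwise form of DPO (Rafailov et al., 2023). If all annotators share one utility, it is asymptotically more efficient than pairwise splitting (Zhu et al., 2023).

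When annotators disagree, the loss also decides whose preferences count, even with unlimited data. Gölz et al. (2025) quantify this by distortion. With one Bradley–Terry comparison of sharpness $\beta$ per user, they show that every method has distortion $\Omega(\beta)$ and that RLHF can have distortion $e^{\Omega(\beta)}$. Oko et al. (2026) show that for on-policy data, pairwise RLHF has distortion $O(\beta)$ with clipped rewards and $O(\beta^2)$ without clipping.

These analyses use the fact that a pairwise reward is an increasing function of the Borda score. In a list, the optimality condition for a response involves both its position and the fitted rewards of the responses below it, so that argument does not carry over. This leaves a basic question:

> *How much average utility does RLHF lose when it fits rankings, and how much of each ranking should it fit?*

**Table 1.** Worst-case on-policy distortion for $\tau\ge1$. Each entry in the last column is capped at $\Theta(e^\beta)$.

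| Data used in the fit | Earlier bounds | This paper |
|---|---|---|
| Pairs | $\Omega(\beta)$ and $O(\beta^2)$; $O(\beta)$ with clipping or $\tau=\infty$ | $\Theta(\beta)$ |
| Best of $K$ | none known to us | $\Theta(\beta K/\log K)$ |
| Top half of $K$ | none known to us | $\Theta(\beta)$ |
| Full ranking of $K$ | none known to us | $\Theta(\beta h/\log h)$, $h=2+\min\{\tau,\log K\}$ |

### 1.1 Our Contributions

- Section 3 treats a simpler relative of best-of-$K$ feedback, Plurality voting on $m$ candidates with PL voters. We show that its distortion is $\Theta(\min\{e^\beta,\beta m/\log m\})$. This sharpens the lower bound $\Omega(\min\{e^\beta,m\})$ of Alipour and Goyal (2026).
- Section 4 proves the upper bound for all $K,\ell,\beta,\tau$ (Theorem 4.1). The main step shows that every set of top-reward responses has a nonnegative average under a fixed positional score.
- Section 5 gives two constructions, one for shallow and one for deep rankings. Together they match the upper bound for every $\tau\ge1$ (Theorem 5.1).

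### 1.2 Related Work

**Distortion with stochastic preferences.** Distortion is due to Procaccia and Rosenschein (2006), and its KL-constrained form is due to Gölz et al. (2025). Siththaranjan et al. (2023) relate pairwise rewards to Borda scores. The closest work is Oko et al. (2026). We use two of their techniques: truncating utilities at scale $1/\beta$ to obtain an *effective utility*, and bounding a clipped reward on both sides by utilities. Their two-sided bounds hold for individual responses, whereas ours hold on average over sets. Alipour and Goyal (2026) study classical voting rules under PL noise and prove $O(\beta)$ bounds for Borda and Copeland. Brodkey et al. (2026) give groupwise distortion guarantees.

**Listwise likelihoods.** Xia et al. (2009) truncate listwise losses for top-$k$ ranking. Li et al. (2026) address heterogeneity by estimating a mixture of PL models, while we analyze the single fit. The PL likelihood has the form of Cox's (1972) partial likelihood, and our positional score is a censored Savage (1956) score. We also use the exponential-clock form of PL (see Yellott, 1977) and the decreasing hazard rate of mixtures of exponentials (Proschan, 1963).

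## 2 Problem Setting

Let $A$ be a finite set of alternatives. A user is a vector $u\in[0,1]^A$ drawn from a distribution $\mathcal D$, and $U(x)=\mathbb E_u u(x)$ is the average utility. Fix $\beta\ge1$ and put $\lambda_u(x)=e^{\beta u(x)}$. A fully supported distribution $\mu$ on $A$ serves as both the sampling distribution and the reference policy. We write $f[\pi]=\mathbb E_\pi f$ for a distribution $\pi$, and $f[B]=\mathbb E_\mu[f\mid B]$ for a set $B$.

**Generation of rankings.** Fix $1\le\ell<K$. Fill $K$ slots with independent draws $X_1,\dots,X_K\sim\mu$, and draw an independent user $u$. Slot $i$ gets the clock $E_i/\lambda_u(X_i)$, where the $E_i$ are independent standard exponentials. Sorting the clocks in increasing order gives a PL ranking $X_{(1)},\dots,X_{(K)}$. Let $I_j$ be the set of slots of rank at least $j$.

**Reward estimation.** In the large-sample limit, the reward $r$ maximizes

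$$\mathbb E\sum_{j=1}^{\ell}\Big(r(X_{(j)})-\log\sum_{i\in I_j}e^{r(X_i)}\Big).\tag{1}$$

Depth $\ell=1$ is best-of-$K$ feedback, and $\ell=K-1$ is the full ranking. Every alternative is ranked first in a list containing any other alternative with positive probability. Hence, modulo constant shifts, (1) is strictly concave and tends to $-\infty$ at infinity. Its maximizer therefore exists and is unique up to a shift. We choose the shift so that $0$ is a median of $r$ under $\mu$.

**Policy optimization and distortion.** For $\tau\in(0,\infty]$, let $\pi_{\rm RLHF}$ be any maximizer of $r[\pi]$ subject to $\mathrm{KL}(\pi\|\mu)\le\tau$. With $0/0=1$, its distortion is

$$\mathsf{Dist}(\pi_{\rm RLHF})=\frac{\max_{\mathrm{KL}(\pi\|\mu)\le\tau}U[\pi]}{U[\pi_{\rm RLHF}]}.$$

**Notation.** The symbol $\lesssim$ hides absolute constants, $t_\pm=\max\{\pm t,0\}$, and $M$ is as in the abstract. Put

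$$\delta=\frac\ell K,\qquad H_k=\sum_{j=1}^k\frac1{K-j+1},\qquad H=H_\ell,\qquad \psi(t)=\frac t{\log(1+t)}.$$

Then $\log\frac K{K-\ell}-\log2\le H\le\log\frac K{K-\ell}$, and $H\le2\delta$ when $\delta\le\frac12$. The function $\psi$ is increasing, is at least $1$, and satisfies $\psi(at)\le a\psi(t)$ for $a\ge1$. Its monotonicity gives, for $y>0$,

$$\min\{\lambda-1,y\}\le\psi(\min\{e^\beta,y\})\log\lambda\qquad(1\le\lambda\le e^\beta).\tag{2}$$

We abbreviate $\Gamma=\psi(\min\{e^\beta,1/\delta\})$.

## 3 Warm-up: Plurality Voting

Suppose every voter sees all $m\ge2$ candidates and names $x$ with probability $\lambda_u(x)/Z_u$, where $Z_u=\sum_y\lambda_u(y)$. Plurality selects a candidate $w$ with the largest population share. Its distortion is $\max_xU(x)/U(w)$.

**Proposition 3.1.** *The worst-case distortion of Plurality is $\Theta(\min\{e^\beta,\beta m/\log m\})$.*

*Proof.* Let $D_u=1-m/Z_u\in[0,1)$. This *deficit* measures how far a candidate of utility zero falls below the average share. The centered share $s(x)=m\,\mathbb E[\lambda_u(x)/Z_u]-1$ satisfies

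$$s(x)=G(x)-\mathbb ED_u,\qquad G(x)=\mathbb E[(\lambda_u(x)-1)(1-D_u)].$$

The values $s(x)$ sum to zero, so $s(w)\ge0$ and $\mathbb ED_u\le G(w)$. Also $G(x)\le G(w)$ for all $x$. Since $u(x)\le(\lambda_u(x)-1)(1-D_u)+D_u$, we get $U(x)\le2G(w)$. Finally, $(\lambda_u(w)-1)(1-D_u)\le\min\{\lambda_u(w)-1,m\}$. By (2), $G(w)\le\psi(\min\{e^\beta,m\})\beta U(w)$, which proves the upper bound.

For the lower bound, let $L=\min\{e^\beta,m\}$. Split the candidates into a group $O$ of size $\lceil m/2\rceil$ and a group $P$ of size $m'\ge m/3$. One tenth of the voters have utility $1$ on $O$. The rest have utility $(\log L)/\beta$ on a uniformly random subset of $P$ of size $\lceil m'/L\rceil$. All other utilities are zero.

For $o\in O$, a voter of the first type contributes at most $1$ to $s(o)$. A voter of the second type has $Z_u\ge7m/6$ and contributes at most $-1/7$. Thus $s(o)<0$, so $w\in P$ and $U(w)\le4\log L/(\beta L)$. Meanwhile $U(o)=1/10$. ∎

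The upper bound charges the deficit to the winner's utility. For deep rankings the deficit can be of order $\log K$, and only its logarithm can be charged in this way.

## 4 Listwise Alignment Setting

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $A,\mathcal D,\mu$, all $\beta\ge1$, $1\le\ell<K$ and $\tau\in(0,\infty]$,*

$$\mathsf{Dist}(\pi_{\rm RLHF})\le C\min\Big\{e^\beta,\ \frac{\beta M}{\log M}\Big\}.$$

**Choice of depth.** For $\ell=\lfloor K/2\rfloor$ we have $M\le5$, so the distortion is $O(\beta)$. With full rankings, this only requires dropping the later terms of (1). The lower half of the list still appears in the denominators.

**KL penalties.** A Gibbs policy $\pi\propto\mu e^{\eta r}$ with $\eta>0$ solves the constrained problem at its own KL divergence. The theorem therefore also covers KL-penalized RLHF, and listwise DPO over unrestricted policies.

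### 4.1 Proof Overview of Theorem 4.1

#### 4.1.1 Positional Score and Deficit

Give rank $k$ the score

$$\varphi(k)=\delta^{-1}\big(\mathbf 1[k\le\ell]-H_{\min\{k,\ell\}}\big).$$

This is nonincreasing in $k$, and $\sum_{k=1}^K\varphi(k)=0$. Let $R$ be the rank of slot 1, and define

$$s_u(x)=\mathbb E[\varphi(R)\mid u,X_1=x],\qquad s(x)=\mathbb E_us_u(x).$$

Given $u$ alone, $R$ is uniform, so $s_u[\mu]=0$. The *deficit* $D_u$ is minus the expected score of slot 1 when its utility is set to zero. The effective utility is $\hat u(x)=\min\{\beta u(x),1\}$, with mean $\hat U(x)\ge U(x)$.

**Lemma 4.2.** *For every $u$ and $x$, we have $0\le D_u\le\min\{2+2H,2e^\beta\}$ and*

$$\tfrac13\hat u(x)-2D_u\ \le\ s_u(x)\ \le\ \min\big\{\Gamma\beta u(x),\ \ 3\Gamma\beta u(x)-\log(1+D_u)\big\}.$$

The proof is in Appendix A.1.

#### 4.1.2 Upper Sets

For $f,r':A\to\mathbb R$, define the softmax average at stage $j$ by

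$$\langle f\rangle_{j,r'}=\frac{\sum_{i\in I_j}f(X_i)e^{r'(X_i)}}{\sum_{i\in I_j}e^{r'(X_i)}}.$$

Differentiating (1) in the direction $f$ gives

$$\mathbb E\sum_{j\le\ell}f(X_{(j)})=\mathbb E\sum_{j\le\ell}\langle f\rangle_{j,r}.\tag{3}$$

Subtract $\mathbb E\sum_{j\le\ell}\langle f\rangle_{j,0}$ from both sides. Exchangeability of the slots then yields

$$\mathbb E_\mu[fs]=\frac1\ell\,\mathbb E\sum_{j\le\ell}\big(\langle f\rangle_{j,r}-\langle f\rangle_{j,0}\big).\tag{4}$$

Call $B$ an *upper set* if $r(x)\ge r(y)$ whenever $x\in B$ and $y\notin B$. A *lower set* is the complement of an upper set. If $r-r'$ is a nondecreasing function of $r$, then passing from $r'$ to $r$ multiplies the weights in an upper set $B$ by at least as much as the other weights. Hence

$$\langle\mathbf 1_B\rangle_{j,r}\ge\langle\mathbf 1_B\rangle_{j,r'},\tag{5}$$

and the inequality is reversed for lower sets. Taking $r'=0$ and applying (4) proves the next lemma.

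**Lemma 4.3.** *For sets of positive mass, $s[B]\ge0$ if $B$ is an upper set and $s[B]\le0$ if $B$ is a lower set.*

The policy $\pi_{\rm RLHF}$ is a mixture of conditionals $\mu(\cdot\mid B)$ on upper sets (Appendix A.5). Lemmas 4.2 and 4.3 therefore give

$$\mathbb E_u\log(1+D_u)\le3\Gamma\beta\,U[\pi_{\rm RLHF}].\tag{6}$$

#### 4.1.3 Comparing Rewards and Utilities

Let $\hat r=\min\{r_+,1\}$. This truncation is used only in the analysis. For $0<q\le1$, put

$$\sigma(q)=\mathbb E_u\min\{D_u,\ 2+\log(1/q)\}.$$

**Lemma 4.4.** *Every set $Q$ of mass $q>0$ satisfies $U[Q]\le12\,\hat r[Q]+4000\,\sigma(q)$.*

**Lemma 4.5.** *Every upper set $B$ of positive mass satisfies $\hat r[B]\le162\,\Gamma\beta U[B]$. If $B=\{r>t\}$, then also*

$$\log\frac1{2\varepsilon_t}\le2\Gamma\beta U[B],\qquad\text{where }\ \varepsilon_t=\mathbb E_\mu\min\{1,e^{r-t}\}.$$

These are proved in Appendices A.3 and A.4. A feasible policy is a mixture of conditionals on sets for which $\log(1/q)$ averages at most $2\tau+2$. Lemma 4.4 thus bounds its utility by its truncated reward plus the deficit capped at $4+2\tau$. Inequality (6) controls the deficit. Lemma 4.5 and the optimality of $\pi_{\rm RLHF}$ control the reward. Appendix A.5 gives the details.

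## 5 Lower Bounds

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $\beta\ge1$, $1\le\ell<K$ and $\tau\in[1,\infty]$, there is an instance in which every choice of $\pi_{\rm RLHF}$ satisfies*

$$\mathsf{Dist}(\pi_{\rm RLHF})\ge c\min\Big\{e^\beta,\ \frac{\beta M}{\log M}\Big\}.$$

*Proof overview.* By Lemma 4.3, an alternative with negative score cannot maximize the reward. Both constructions give a negative score to an alternative $o$ of constant average utility.

**(i) Shallow rankings.** The alternative $o$ fills about half of each list, so its copies compete for the few reported positions. The other half consists of $n\approx\min\{K/\ell,e^\beta\}$ niche alternatives. Each has utility $(\log n)/\beta$ for about a $1/n$ fraction of users, which suffices to outscore $o$.

**(ii) Deep rankings.** The alternative $o$ has mass $e^{-h}$, where $h=\min\{H,\tau,e^\beta\}$. A user who prefers the common alternative by $(\log h)/\beta$ often ranks $o$ near the bottom, which costs it a score of order $h$. A fraction $4/h$ of such users outweighs everyone else.

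Appendix B contains the full proof.

## 6 Discussion and Practical Implications

For a heterogeneous population, the depth of a listwise likelihood changes how preferences are aggregated. Shallow fits overweight being a few users' favorite, and deep fits overweight being a few users' last choice. Any depth with $\ell/K$ bounded away from $0$ and $1$ avoids both effects. At either extreme, distortion $\Theta(e^\beta)$ can occur with on-policy data. For best-of-$K$ feedback it occurs once $K\ge e^\beta$.

The two effects differ greatly in size. The factor $K/\log K$ suggests caution when one chosen response is trained against many rejected ones. The factor for full rankings grows very slowly, and our constants are too loose to compare losses at small values of $K$.

Our results concern the population likelihood with on-policy sampling, and we prove tightness only for $\tau\ge1$. Finite samples, off-policy lists, and the exact rate for smaller budgets are not settled here.

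## References

- H. Alipour and M. Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
- J. Brodkey, R. Tamez and A. Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
- D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.
- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- D. Li, Z. Zhang, L. Wang and H. R. Zhang. MoPLEx: Estimating Plackett–Luce mixture models for multi-objective alignment. arXiv:2608.25200, 2026.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- K. Oko, A. Ulichney, N. Haghtalab and H. Bao. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. *ICML*, 2026.
- L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- R. L. Plackett. The analysis of permutations. *Applied Statistics*, 1975.
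- A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.
- F. Proschan. Theoretical explanation of observed decreasing failure rate. *Technometrics*, 1963.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- I. R. Savage. Contributions to the theory of rank order statistics: The two-sample case. *Annals of Mathematical Statistics*, 1956.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. arXiv:2312.08358, 2023.
- F. Xia, T.-Y. Liu, J. Wang, W. Zhang and H. Li. Listwise approach to learning to rank: Theory and algorithm. *ICML*, 2008.
- F. Xia, T.-Y. Liu and H. Li. Statistical consistency of top-k ranking. *NeurIPS*, 2009.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.
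- B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.
- D. M. Ziegler et al. Fine-tuning language models from human preferences. arXiv:1909.08593, 2019.

## A Proof of the Upper Bound

### A.1 Analysis of the Positional Score

We prove Lemma 4.2. Fix $u$, give slot 1 an arbitrary rate $\lambda\in[1,e^\beta]$, and define

$$g_u(\lambda)=\mathbb P(R\le\ell),\qquad c_u(\lambda)=\mathbb EH_{\min\{R,\ell\}},\qquad\Phi_u(\lambda)=\frac{g_u(\lambda)-c_u(\lambda)}\delta.$$

Thus $s_u(x)=\Phi_u(\lambda_u(x))$ and $D_u=-\Phi_u(1)$.

Let $S_1<\dots<S_{K-1}$ be the sorted clocks of the other slots. A superscript $0$ means that those clocks are replaced by $E_2,\dots,E_K$. All rates are at least one, so $S_k\le S_k^0$ and $R\ge R^0$. Note that $R^0$ does not depend on $X_2,\dots,X_K$.

**Step 1: opponents of utility zero.** We have

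$$p_j(\lambda):=\mathbb P(R^0>j)=\mathbb Ee^{-\lambda S_j^0}=\prod_{i=1}^j\frac{K-i}{\lambda+K-i}\ \ge\ \Big(1-\frac jK\Big)^\lambda,\tag{7}$$

where $S_0^0=0$ and the last step is Jensen's inequality. Summing over stages,

$$\delta\Phi^0(\lambda)=\sum_{j\le\ell}p_{j-1}(\lambda)\Big(\frac\lambda{\lambda+K-j}-\frac1{K-j+1}\Big)=(\lambda-1)\sum_{j\le\ell}\frac{p_j(\lambda)}{K-j+1}.\tag{8}$$

Since $p_j(\lambda)\le p_j(1)=(K-j)/K$, we get $\Phi^0(\lambda)\le\lambda-1$. Also $\Phi^0\le1/\delta$, so (2) gives $\Phi^0(\lambda)\le\Gamma\log\lambda$.

For $\lambda\le2$, use $p_j(\lambda)\ge p_j(2)=\frac{(K-j)(K-j+1)}{K(K+1)}$ and $\sum_{j\le\ell}(K-j)\ge\ell K/2$. These give

$$\Phi^0(\lambda)\ge(\lambda-1)\frac K{2(K+1)}\ge\frac{\lambda-1}3.\tag{9}$$

**Step 2: general opponents.** Summation by parts gives

$$\Phi_u(\lambda)=\varphi(1)-\sum_{k<K}\big(\varphi(k)-\varphi(k+1)\big)\mathbb Ee^{-\lambda S_k}.$$

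The coefficients are nonnegative, and $0\le a^\lambda-b^\lambda\le\lambda(a-b)$ for $0\le b\le a\le1$. Since $\Phi^0(1)=0$, it follows that

$$0\le\Phi^0(\lambda)-\Phi_u(\lambda)\le\lambda D_u.\tag{10}$$

In particular, $D_u\ge0$ and $\Phi_u(\lambda)\le\Gamma\log\lambda$. As $\Phi_u$ is nondecreasing, (9) and (10) give

$$\Phi_u(\lambda)\ge\Phi_u(\min\{\lambda,2\})\ge\tfrac13\min\{\log\lambda,1\}-2D_u.$$

**Step 3: the logarithm of the deficit.** Let $N(a)$ count how many of $K-1$ standard exponentials are below $a$, and put $F(a)=\mathbb EH_{\min\{1+N(a),\ell\}}$. The process $N$ jumps at rate $K-1-N$. A jump raises $H_{\min\{1+N,\ell\}}$ by $1/(K-1-N)$ if $N\le\ell-2$, and by zero otherwise. Hence $F'(a)=\mathbb P(S^0_{\ell-1}>a)$, so

$$F(a)=\frac1K+\mathbb E\min\{a,S^0_{\ell-1}\}.\tag{11}$$

Given $u$, the other clocks are i.i.d. with survival function $e^{-\Lambda_u(t)}$, where $\Lambda_u(t)=-\log\mathbb E_{y\sim\mu}e^{-\lambda_u(y)t}$. Therefore

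$$c_u(\lambda)=\mathbb EF\big(\Lambda_u(E_1/\lambda)\big).\tag{12}$$

Both $F$ and $\Lambda_u$ are nonnegative, nondecreasing and concave, and so is their composition. Thus $c_u(\lambda)\ge c_u(1)/\lambda=(g_u(1)+\delta D_u)/\lambda$. Moreover,

$$g_u(\lambda)=\mathbb E[1-e^{-\lambda S_\ell}]\le\lambda g_u(1)\le\lambda\delta.\tag{13}$$

Combining these bounds,

$$\Phi_u(\lambda)+\frac{D_u}\lambda\le\frac{g_u(\lambda)-g_u(1)/\lambda}\delta\le\min\Big\{\frac1\delta,\ 2(\lambda-1)\Big\}\le2\Gamma\log\lambda.\tag{14}$$

Now $\log\frac{1+D_u}\lambda\le\frac{1+D_u}\lambda-1\le\frac{D_u}\lambda$. Since $\Gamma\ge1$, we obtain $\Phi_u(\lambda)\le3\Gamma\log\lambda-\log(1+D_u)$.

**Step 4: the range of the deficit.** We always have $D_u\le H/\delta$. If $\delta\le\frac12$, this is at most $2$. If $\delta>\frac12$, it is at most $2H$. In that case $\Phi_u(e^\beta)\ge s_u[\mu]=0$ and (14) also give $D_u\le e^\beta/\delta\le2e^\beta$. ∎

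### A.2 Two Auxiliary Lemmas

To obtain sets of any prescribed mass, attach to each draw an independent uniform label that affects neither utility nor reward. Equations (3) and (4) remain valid for bounded functions of labeled alternatives, because averaging over labels changes neither side. So (5) and Lemma 4.3 remain valid too.

Order the labeled alternatives by reward, breaking ties by index and then by label. Let $A_-$ and $A_+$ be the lower and upper halves. Each has mass $\frac12$, with $r\le0$ on $A_-$ and $r\ge0$ on $A_+$.

Define $z(x)=\mathbb E_u\big(\hat u(x)/3-s_u(x)\big)_+$. Then

$$\hat U\le3s+3z.\tag{15}$$

**Lemma A.1.** *If $0<q\le1$ and $\mu(Q)\ge q/2$, then $z[Q]\le2\sigma(q)$.*

*Proof.* Fix $u$. Lemma 4.2 gives $(\hat u/3-s_u)_+\le2D_u$ pointwise. It remains to bound the average of this function over $Q$ by $4+2\log(1/q)$.

The number $H_k$ is the mean of the $k$th smallest of $K$ standard exponentials, and $R$ is uniform given $u$. Jensen's inequality therefore gives $\mathbb E(H_R-y)_+\le e^{-y}$ for $y\ge0$. Taking $y=\log(1/\mu(Q))$,

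$$\mathbb E[H_R\mid X_1\in Q]\le y+1\le1+\log(2/q).$$

We have $\varphi(R)_-\le2$ if $\delta\le\frac12$, and $\varphi(R)_-\le2H_R$ otherwise. The required average is thus at most $\frac13+2+2\log(2/q)\le4+2\log(1/q)$. ∎

**Lemma A.2.** *Let $\rho=\min\{|r|,1\}$. Let $B$ have positive mass and be either an upper set inside $A_+$ or a lower set inside $A_-$. Then*

$$\rho[B]\le160\,|s[B]|+2\hat U[B].$$

*Proof.* Let $A'$ be the half not containing $B$, and let $N'_j$ count the slots of $I_j$ that hold an element of $A'$. Put $r'=\hat r$ in the upper case and $r'=-\min\{r_-,1\}$ in the lower case. With $w_i=e^{r'(X_i)}$,

$$\langle\mathbf 1_B\rangle_{j,r'}-\langle\mathbf 1_B\rangle_{j,0}=\frac{\sum_{i,k\in I_j:\ X_i\in B,\ X_k\notin B}(w_i-w_k)}{|I_j|\sum_{i\in I_j}w_i}.$$

All summands are nonnegative in the upper case and nonpositive in the lower case. If $X_k\in A'$, then $w_k=1$ and $|w_i-w_k|\ge\rho(X_i)/2$, where $2$ may be replaced by $1$ in the upper case. The denominator is at most $eK^2$ in the upper case and $K^2$ in the lower case. By (5), (4) and exchangeability,

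$$|s[B]|\ge\frac1{e\ell K}\sum_{j\le\ell}\mathbb E\big[\rho(X_1)\mathbf 1[R\ge j]\,N'_j\ \big|\ X_1\in B\big].$$

Let $Y=\#\{k\ge2:X_k\in A'\}$. Then $\mathbf 1[R\ge j]N'_j\ge\mathbf 1[R^0\ge j](Y-j+1)_+$. The variable $Y$ has mean $(K-1)/2$ and is independent of $(u,X_1,R^0)$.

At least $\ell/4$ of the stages satisfy $j-1\le(K-1)/4$. For these stages, $\mathbb E(Y-j+1)_+\ge(K-1)/4\ge K/8$. By (7), they also have $p_{j-1}(\lambda)\ge9/16$ whenever $\lambda\le2$. Hence

$$|s[B]|\ge\frac9{512e}\,\mathbb E\big[\rho(X_1)\mathbf 1[\lambda_u(X_1)\le2]\ \big|\ X_1\in B\big].$$

The claim follows from $512e/9<160$ and $\mathbf 1[\lambda_u(x)>2]\le2\hat u(x)$. ∎

Now let $B$ be the bottom segment of mass $q/2$ in our ordering. Lemma 4.3 gives $s[B]\le0$. By (15), Lemma A.1 and then Lemma A.2,

$$\tfrac13\hat U[B]+|s[B]|\le2\sigma(q),\qquad\rho[B]\le320\,\sigma(q).\tag{16}$$

### A.3 Bounding the Utility by the Reward

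We prove Lemma 4.4. Write $\sigma=\sigma(q)$, and let $B$ be the bottom segment of mass $q/2$. Choose $t\ge0$ with $r\le-t$ on $B$ and $r\ge-t$ off $B$. By (16), $\min\{t,1\}\le320\sigma$. Define

$$Q'=\{x\in Q\setminus B:\ s(x)\ge0,\ r(x)+t\le1\},\qquad r'=\max\{r,-t\}.$$

Passing from $r'$ to $r$ lowers weights only on $B$. It therefore raises the softmax share of every slot outside $B$, by a total of $\langle\mathbf 1_B\rangle_{j,r'}-\langle\mathbf 1_B\rangle_{j,r}$. All weights $e^{r'+t}$ are at least $1$, and they equal $1$ on $B$. Consequently,

$$\langle\mathbf 1_{Q'}\rangle_{j,r}\le\langle\mathbf 1_{Q'}e^{r+t}\rangle_{j,0}+\langle\mathbf 1_B\rangle_{j,0}-\langle\mathbf 1_B\rangle_{j,r}.$$

Put $\bar c(x)=\mathbb E_uc_u(\lambda_u(x))$, so that $\frac1\ell\mathbb E\sum_{j\le\ell}\langle f\rangle_{j,0}=\mathbb E_\mu[f\bar c]/\delta$. Applying (4) to $\mathbf 1_{Q'}$ and to $\mathbf 1_B$ gives

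$$\mathbb E_\mu[\mathbf 1_{Q'}s]\le\delta^{-1}\mathbb E_\mu\big[\mathbf 1_{Q'}(e^{r+t}-1)\bar c\big]-\mathbb E_\mu[\mathbf 1_Bs].$$

On $Q'$ we have $s\ge0$, which forces $\bar c\le1$. Also $\bar c\le H$, so $\bar c\le\min\{1,H\}\le2\delta$ on $Q'$. Using $e^y-1\le2y$ on $[0,1]$ and (16),

$$\mathbb E_\mu[\mathbf 1_{Q'}s]\le4\,\mathbb E_\mu[\mathbf 1_{Q'}(r+t)]+q\sigma.$$

We bound $\hat U$ on four parts of $Q$:

- On $Q\cap B$, its integral is at most $3q\sigma$ by (16).
- On $Q'$, we use (15).
- At the remaining points with $r+t>1$, we use $\hat U\le1$.
- At all other points $s<0$, so $\hat U\le3z$.

Lemma A.1 gives $3\,\mathbb E_\mu[\mathbf 1_Qz]\le6q\sigma$. Summing,

$$\mathbb E_\mu[\mathbf 1_Q\hat U]\le12\,\mathbb E_\mu\big[\mathbf 1_Q\min\{(r+t)_+,1\}\big]+12q\sigma.$$

Finally, $\min\{(r+t)_+,1\}\le\hat r+320\sigma$ and $U\le\hat U$. ∎

### A.4 Bounding the Reward by the Utility

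We prove Lemma 4.5. The set $B\cap\{r>0\}$ is an upper set inside $A_+$, and $\hat r$ vanishes on the rest of $B$. If this set has positive mass, apply Lemma A.2 to it. Its average score is nonnegative, $s\le\Gamma\beta U$, and $\hat U\le\beta U$. This proves the first claim.

For the second claim, let $B=\{r>t\}$, $W=\beta U[B]$ and $\xi=\sum_{k\ge2}\min\{1,e^{r(X_k)-t}\}$. Use (5) with $r'=\min\{r,t\}$, and enlarge each softmax denominator to the whole list. Then (3) with $f=\mathbf 1_B$ gives, conditionally on $X_1\in B$,

$$\mathbb P(R\le\ell)\ge\mathbb E\frac{\min\{R,\ell\}}{1+\xi}.$$

Since $\min\{R,\ell\}=\mathbf 1[R\le\ell]+\min\{R-1,\ell\}$, this says

$$\mathbb E\frac{\min\{R-1,\ell\}}{1+\xi}\le\mathbb E\frac{\xi\,\mathbf 1[R\le\ell]}{1+\xi}.$$

Replacing $R$ by $R^0\le R$ preserves the inequality, and $R^0$ is independent of $\xi$. By Jensen's inequality, $\mathbb E\frac1{1+\xi}\ge\frac1{1+\mathbb E\xi}$ and $\mathbb E\frac\xi{1+\xi}\le\frac{\mathbb E\xi}{1+\mathbb E\xi}$. As $\mathbb E\xi\le K\varepsilon_t$, we obtain

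$$\mathbb E\min\{R^0-1,\ell\}\le K\varepsilon_t\,\mathbb P(R^0\le\ell).$$

With $\lambda=\lambda_u(X_1)$, the left side is at least

$$\frac\ell{K-1}\,\mathbb E[R^0-1]=\ell\,\mathbb E\frac1{1+\lambda}\ge\frac\ell2e^{-W}.$$

By (13), applied with opponents of utility zero, and by (2),

$$\mathbb P(R^0\le\ell)\le\mathbb E\min\{1,\lambda\delta\}\le\delta(1+\Gamma W).$$

Hence $1/(2\varepsilon_t)\le e^W(1+\Gamma W)\le e^{2\Gamma W}$. ∎

### A.5 Completing the Proof of Theorem 4.1

Write $\pi=\pi_{\rm RLHF}$ and $\omega=\Gamma\beta U[\pi]$. Let $\pi'$ be any feasible policy.

**The form of $\pi$.** Let $A^*=\arg\max r$. If $\tau\ge\log(1/\mu(A^*))$, then $\pi$ is supported on $A^*$, and each singleton in $A^*$ is an upper set.

Otherwise, the Gibbs variational principle gives $\pi=\mu e^{\eta r}/Z$ with $\eta\in(0,\infty)$ and $\tau=\eta\,r[\pi]-\log Z$. Draw $x\sim\pi$ and put $t=r(x)-E/\eta$, where $E$ is an independent standard exponential. The joint density of $(x,t)$ is $\mu(x)\eta e^{\eta t}\mathbf 1[r(x)>t]/Z$. Given $t$, the law of $x$ is therefore $\mu(\cdot\mid r>t)$.

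In both cases $\pi$ is a mixture of conditionals on upper sets. Thus (6) holds, and Lemma 4.5 gives

$$\hat r[\mu]\le\hat r[\pi]\le162\,\omega.\tag{17}$$

**The deficit.** Let $\Gamma'=\psi(\min\{4+2\tau,\,2+2H,\,2e^\beta\})$. By Lemma 4.2, the monotonicity of $\psi$, and (6),

$$\bar\sigma:=\mathbb E_u\min\{D_u,4+2\tau\}\le\Gamma'\,\mathbb E_u\log(1+D_u)\le3\Gamma'\omega.\tag{18}$$

Put $f=\pi'/\mu$ and $q(y)=\mu(f>y)$. Then $q$ is a probability density on $(0,\infty)$, and $\pi'=\int\mu(\cdot\mid f>y)\,q(y)\,dy$. Comparing $q$ with the density $(1+y)^{-2}$ gives

$$\int q\log\frac1q\le2\int q(y)\log(1+y)\,dy\le2\,\mathbb E_\mu[f\log(1+f)]\le2\tau+2.$$

Integrate Lemma 4.4 against $q(y)\,dy$ and use the concavity of the minimum. This yields

$$U[\pi']\le12\,\hat r[\pi']+4000\,\bar\sigma.\tag{19}$$

**The reward.** We claim that $\hat r[\pi']\lesssim\omega+\bar\sigma$. If $\pi$ is supported on $A^*$, then $\hat r[\pi']\le\hat r[\pi]$. If $\pi(r>1)\ge\frac12$, then $\hat r[\pi']\le1\le2\hat r[\pi]$. In both cases (17) proves the claim.

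In the remaining case, $\pi$ is a Gibbs policy with $\pi(r\le1)>\frac12$, so $Z\le2e^\eta$. Also $Z\ge\frac12$, because $0$ is a median of $r$. Let $\theta=\min\{1,\eta\}$. Jensen's inequality gives

$$\varepsilon_t\le e^{-\theta t}\,\mathbb E_\mu e^{\theta r}\le e^{-\theta t}Z^{\theta/\eta}\le2e^{1-\theta t}.$$

By Lemma 4.5, $2\Gamma\beta U[\{r>t\}]\ge(\theta t-3)_+$. Average over the random threshold $t$ above. Since $\theta t\ge\theta r(x)-E$, Jensen's inequality gives $\mathbb E_\pi(\theta r-4)_+\le2\omega$. As $\theta r_+\le4\hat r+(\theta r-4)_+$, it follows from (17) that

$$\theta\,r_+[\pi]\le650\,\omega.\tag{20}$$

Put $b=\mathbb E_\mu\min\{r_-,1\}$. By (16) with $q=1$, we have $b\le160\bar\sigma$. We now use the variational inequality $G[\pi']\le\tau+\log\mathbb E_\mu e^G$, valid for every function $G$.

- If $\eta\ge1$, take $G=\eta r_+$. Then $\mathbb E_\mu e^G-Z=\mathbb E_\mu[1-e^{-\eta r_-}]\le\eta b$, so $\log(\mathbb E_\mu e^G/Z)\le2\eta b$. Hence $\hat r[\pi']\le r[\pi]+2b$.
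- If $\eta<1$, take $G=\hat r$. Then $\log\mathbb E_\mu e^G\le2\hat r[\mu]$ and $-\log Z\le2(1-Z)_+\le2b$. Hence $\hat r[\pi']\le\eta\,r[\pi]+2b+2\hat r[\mu]$.

Together with (17) and (20), these prove the claim.

**Conclusion.** By (18), (19) and the claim, $U[\pi']\lesssim\beta\Gamma\Gamma'\,U[\pi]$. If $\delta\le\frac12$, then $H\le1$ and $\Gamma'\le\psi(4)$. If $\delta>\frac12$, then $\Gamma\le\psi(2)$ and $\Gamma'\le2\psi(\min\{M,e^\beta\})$. In both cases,

$$\beta\Gamma\Gamma'\lesssim\beta\,\psi(\min\{M,e^\beta\})\le\min\{e^\beta,\ \beta M/\log M\}.\qquad∎$$

## B Proof of the Lower Bound

All utilities not specified below are zero.

### B.1 Shallow Rankings

Let $n=\max\{2,\lfloor\min\{e^\beta,1/\delta\}\rfloor\}$, so that $n\le e^\beta$. Take alternatives $o,w_1,\dots,w_n$ with $\mu(o)=\frac12$ and $\mu(w_i)=\frac1{2n}$. With probability $1/50$, the user has $u(o)=1$. Otherwise the user picks $i$ uniformly and has $u(w_i)=(\log n)/\beta$.

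For a user of the first type, $\mu(o)\,\mathbb P(R\le\ell\mid u,X_1=o)\le\delta$. Hence $s_u(o)\le2$.

For a user of the second type, every alternative other than $w_i$ has score $-D_u$. We first check that $\Phi^0(n)\ge n/8$. For $n=2$, this follows from (9). For $n>2$, we have $n\le1/\delta$ and $\delta\le\frac13$. Then (7) gives $p_j(n)\ge(1-\delta)^{1/\delta}\ge\frac14$ for $j\le\ell$, and (8) gives $\Phi^0(n)\ge(n-1)/4$. Now (10) implies

$$0=s_u[\mu]\ge\frac1{2n}\Big(\frac n8-nD_u\Big)-D_u,$$

so $D_u\ge1/24$. Therefore $s(o)\le\frac2{50}-\frac{49}{50\cdot24}<0$.

By Lemma 4.3, $o$ does not maximize $r$. By symmetry and uniqueness of the fit, the $w_i$ have equal rewards, so together they form $\arg\max r$. Since $\tau\ge\log2$, every $\pi_{\rm RLHF}$ is supported on them, and the point mass on $o$ is feasible. As $U(o)=1/50$ and $U(w_i)\le(\log n)/(n\beta)$,

$$\mathsf{Dist}(\pi_{\rm RLHF})\ge\frac{\beta n}{50\log n}.\tag{21}$$

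### B.2 Deep Rankings

Let $h=\min\{H,\tau,e^\beta\}$, and suppose $h\ge8$. Take two alternatives $o,w$ with $\mu(o)=e^{-h}$. With probability $1-4/h$, the user has $u(o)=1$. Otherwise the user has $u(w)=(\log h)/\beta$.

For a user of the second type and $t\ge1$,

$$\Lambda_u(t)\ge\Lambda_u(1)=-\log\big(e^{-h-1}+(1-e^{-h})e^{-h}\big)\ge h-\log2.$$

The variable $S^0_{\ell-1}$ is a sum of independent exponentials with rates $K-1,\dots,K-\ell+1$. Its mean is $H-1/K$ and its variance is less than $2$, so $\mathbb E(S^0_{\ell-1}-\mathbb ES^0_{\ell-1})_-\le1$. By (11), $F(a)\ge\min\{a,H\}-1$. Restricting (12) to the event $E_1\ge1$ gives $c_u(1)\ge(h-2)/e$. Therefore

$$\delta\,s(o)\le1-\frac4h\cdot\frac{h-2}e\le1-\frac3e<0.$$

By Lemma 4.3, $r(w)>r(o)$. Both point masses have KL divergence at most $h\le\tau$ from $\mu$. Hence $\pi_{\rm RLHF}$ is the point mass on $w$, while the point mass on $o$ is feasible. As $U(o)\ge\frac12$ and $U(w)=4\log h/(h\beta)$,

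$$\mathsf{Dist}(\pi_{\rm RLHF})\ge\frac{\beta h}{8\log h}.\tag{22}$$

### B.3 Combining the Constructions

Since $\log\frac K{K-\ell}\le H+\log2$, we have $\min\{M,e^\beta\}\le n+3+h\le3n+h$. If $h<8$, this is at most $7n$, and we use (21). Otherwise it is at most $4\max\{n,h\}$, and we use the better of (21) and (22). In either case, the distortion is at least an absolute constant times

$$\beta\,\psi(\min\{M,e^\beta\})\ \ge\ \tfrac12\min\{e^\beta,\ \beta M/\log M\}.$$

This proves Theorem 5.1. ∎
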